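# Improvement in all directions in biased regression with random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator can shrink the ordinary least squares (OLS) estimator in all directions only if it is proportional to it. We ask whether an estimator can *improve* on OLS in all directions, that is, for every linear combination of the coefficients and every parameter value. For a fixed design this is impossible. We consider the centered normal linear model with $p\ge3$ normal explanatory variables of unknown covariance and $n\ge p+2$ observations. We show that a James-Stein estimator improves in all directions, for a suitable constant, if and only if $n<2p$. For $n\ge 2p$, no shrinkage factor based on the fitted and residual sums of squares does so. For $n\ge3p$, no estimator at all does so. In between, an estimator that does not shrink in all directions succeeds for large $n$ when $p/n$ has a limit above $1-2(\sqrt2-1)^{\sqrt2}\approx0.425$. Any $p$ independent directions chosen in advance can be improved for every $n\ge p+2$.

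*Key words:* Biased regression, shrinkage factors, James-Stein estimator, mean-squared error matrix, random design, admissibility.

*MSC:* 62J07, 62C15.

## 1 Introduction

Biased regression is used to reduce the mean-squared error (MSE) of ordinary least squares (OLS). Druilhet and Mom (2008) proved that only the multiples of the OLS estimator, such as the James-Stein estimator, can have shrinkage factors in $[0,1]$ in all directions. They concluded that ridge regression (RR), principal component regression (PCR) and partial least squares regression (PLSR) treat some directions better than others. This raises the corresponding question about risk: must a gain in one direction be paid for in another? For a fixed design it must, because the OLS estimator of each linear combination is admissible (Lehmann and Casella, 1998). For instance, RR with a given penalty improves all linear combinations only on a bounded set of coefficients (see Theobald, 1974).

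For random designs, Baranchik (1973) showed that James-Stein estimators reduce the prediction risk, which is an average over directions. Brown (1990) discovered that averaging over the design can make a single coefficient inadmissible, namely the intercept when the means of the explanatory variables are known. Spiess (2017) obtained a similar result for a treatment known to be uncorrelated with normal control variables. Both results concern particular coefficients and use information on the design that is specific to them. Improvements of the whole MSE matrix are known for matrix-valued means (Abu-Shanab et al., 2012; Matsuda and Strawderman, 2022), but in regression they require at least three responses.

In this paper, we consider one response, $p\ge 3$ centered normal explanatory variables with unknown covariance, and $n\ge p+2$ observations. We show that, when $n<2p$, a single James-Stein estimator has a smaller MSE than OLS for every coefficient, every contrast and every prediction point. We find the exact range of its constant, and we extend the improvement to a class of large non-normal designs. We then show that the bound $2p$ is exact for shrinkage factors based on the two sums of squares, that other estimators go beyond it in high dimension, and that no estimator succeeds when $n\ge3p$. Finally, we use directional signal-to-noise ratios to show that each individual OLS coefficient is inadmissible for every $n\ge p+2$.

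## 2 Directional risk of James-Stein estimators

The model is

$$y=X\beta+\varepsilon, \tag{1}$$

where $X$ is a random $(n,p)$ matrix and $\varepsilon\sim N_n(0,\sigma^2I)$ is independent of $X$. Except in Section 2.3, the rows of $X$ are i.i.d. $N_p(0,\Sigma)$. The vector $\beta$, the scalar $\sigma>0$ and the positive definite matrix $\Sigma$ are unknown. Throughout, $p\ge3$ and $m=n-p\ge2$, so that OLS has finite risk. We write

$$S=X'X,\qquad b=\widehat\beta^{\rm OLS}=S^{-1}X'y,\qquad Q=b'Sb,\qquad U=\|y-Xb\|^2 .$$

For a competing estimator $\widehat\beta^*$ and a non-random direction $x\in\mathbb R^p$, put

$$\Delta_x=\mathbb E(x'\widehat\beta^*-x'\beta)^2-\mathbb E(x'b-x'\beta)^2,$$

where expectations are over both $X$ and $\varepsilon$. We say that $\widehat\beta^*$ *improves in all directions* if $\Delta_x\le0$ for all $x$ and all $(\beta,\sigma,\Sigma)$, with strict inequality somewhere. The improvement is *strict* if $\Delta_x<0$ for all $x\neq0$ and all $(\beta,\sigma,\Sigma)$. A strict improvement reduces the risk under every fixed non-zero quadratic loss.

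The estimators of James and Stein (1961) are

$$\widehat\beta^{\rm JS}_a=\Big(1-a\,\frac UQ\Big)\,b,\qquad a>0 .$$

We put $\alpha=a(m+2)/2$. The change $(X,y)\mapsto(X\Sigma^{-1/2},y/\sigma)$ preserves $U/Q$ and multiplies both $b$ and $\beta$ by $\Sigma^{1/2}/\sigma$. It is therefore enough to study these estimators for $\Sigma=I$ and $\sigma=1$.

### 2.1 Risk for a given design

The following lemma rearranges a classical formula (see Bock, 1975; Huber and Leeb, 2013).

**Lemma 1** *Let $\sigma=1$ and $\beta=ru$, with $r\ge0$ and $\|u\|=1$. Given a full-rank $X$, let $J$ be a Poisson variable with mean $\lambda/2$, where $\lambda=\beta'S\beta$, and let $d=p+2J$. Conditionally on $X$, the risk difference of $\widehat\beta^{\rm JS}_a$ in the direction $x$ is*

$$2am\;\mathbb E\left[\frac1{d(d-2)}\left\{(2+\alpha)(d-p)\frac{(x'u)^2}{u'Su}-(d-2-\alpha)\,x'S^{-1}x\right\}\right]. \tag{2}$$

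PROOF. Put $z=S^{1/2}b$, $\theta=S^{1/2}\beta$ and $v=S^{-1/2}x$. Then $z\sim N_p(\theta,I)$ is independent of $U\sim\chi^2_m$. By the identity of Stein (1981), the risk difference is

$$2am\;\mathbb E\left[(2+\alpha)\frac{(v'z)^2}{\|z\|^4}-\frac{\|v\|^2}{\|z\|^2}\right].$$

The Poisson representation of the non-central $\chi^2$ distribution gives

$$\mathbb E\frac1{\|z\|^2}=\mathbb E\frac1{d-2},\qquad \mathbb E\frac{zz'}{\|z\|^4}=I\;\mathbb E\frac1{d(d-2)}+\theta\theta'\;\mathbb E\frac1{d(d+2)} .$$

Moreover, $(v'\theta)^2=\lambda\,(x'u)^2/u'Su$. The Poisson identity $\lambda\,\mathbb E\phi(d)=\mathbb E[(d-p)\phi(d-2)]$, applied to $\phi(d)=1/(d(d+2))$, gives Eq. (2). ∎

### 2.2 Normal designs

We shall use several times the decomposition

$$S=\begin{pmatrix}t&tg'\\ tg&tgg'+R\end{pmatrix},\qquad t>0,\quad g\in\mathbb R^{p-1}. \tag{3}$$

For $x=(x_1,x_2')'$, it gives $x'S^{-1}x=x_1^2/t+(x_2-x_1g)'R^{-1}(x_2-x_1g)$. When $\Sigma=I$, we have $t\sim\chi^2_n$ and $g\mid t\sim N(0,I/t)$. The matrix $R$ is independent of $(t,g)$ and is Wishart with $n-1$ degrees of freedom, so $\mathbb ER^{-1}=I/(m-1)$. Hence

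$$\mathbb E(x'S^{-1}x\mid t)=c\,\frac{x_1^2}{t}+\frac{\|x_2\|^2}{m-1},\qquad c=1+\frac{p-1}{m-1}. \tag{4}$$

Note that $c=\mathbb E[S_{11}(S^{-1})_{11}]$ is the mean variance inflation factor caused by sampling alone. We have $c\le p$ and $c-2=(2p-n)/(m-1)$.

**Theorem 2** *For $a>0$, the estimator $\widehat\beta^{\rm JS}_a$ improves in all directions if and only if*

$$a\le\frac{2(c-2)}{m+2}=\frac{2\,(2p-n)}{(n-p-1)(n-p+2)}. \tag{5}$$

*Such a constant exists if and only if $n<2p$. The improvement is strict when the inequality (5) is strict. The estimator $(1-aU/Q)_+\,b$, whose shrinkage factors belong to $[0,1]$, is at least as good as $\widehat\beta^{\rm JS}_a$ in every direction.*

PROOF. After a rotation, we may assume that $\Sigma=I$, $\sigma=1$ and $u=e_1$. Then $\lambda=r^2t$, and the law of $d$ depends on $X$ only through $t$. By Eq. (2) and (4),

$$\frac{\Delta_x}{2am}=x_1^2\;\mathbb E\,\frac{(2+\alpha-c)\,d-(2+\alpha)(p-c)}{t\,d(d-2)}-\frac{\|x_2\|^2}{m-1}\;\mathbb E\,\frac{d-2-\alpha}{d(d-2)} . \tag{6}$$

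Condition (5) means that $2+\alpha\le c$. Since $c\le p\le d$, the coefficients of $x_1^2$ and $\|x_2\|^2$ are then non-positive. The second is negative for $r>0$. Both are negative for all $r$ if $2+\alpha<c$.

Conversely, suppose that $\kappa=2+\alpha-c>0$, and put $K=(2+\alpha)(p-c)$. The weight $1/t$ changes the law of $t$ into $\chi^2_{n-2}$, up to a constant factor. Under this new law,

$$\mathbb E\,\frac{\kappa d-K}{d(d-2)}\ \ge\ \frac\kappa2\,\mathbb E\frac1d-K\,\mathbb P(d<2K/\kappa).$$

By Jensen's inequality, $\mathbb E(1/d)\ge1/(p+(n-2)r^2)$. The density of $t$ is $O(t^{n/2-2})$, so $\mathbb P(J=j)=O(r^{2-n})$ for each $j$ as $r\to\infty$. Since $n\ge5$, it follows that $\Delta_{e_1}>0$ for large $r$.

The last claim follows from the argument of Baranchik (1964). Put $\phi=1-aU/Q$. On the event $\phi<0$, replacing $\phi$ by $0$ reduces the loss by $\phi^2(x'b)^2+2|\phi|(x'b)(x'\beta)$. This quantity has non-negative mean on that event, because $\mathbb E(b\mid X,Q,U)$ is a non-negative multiple of $\beta$. ∎

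The classical range for improving the total error $\|X(\widehat\beta^*-\beta)\|^2$ is $0<a<2(p-2)/(m+2)$. Thus, for improvement in all directions, the variance inflation factor $c$ takes the place of the dimension.

### 2.3 Non-normal designs

We use two published results.

* **(RV)** If a random vector has independent coordinates with densities bounded by $K$, its orthogonal projection on any $k$-dimensional subspace has a density bounded by $(K_0K)^k$, where $K_0$ is an absolute constant (Rudelson and Vershynin, 2015, Theorem 1.1).
* **(BMP)** Let $X$ have i.i.d. entries from a fixed law with mean $0$ and variance $1$, and let $p/n\to\gamma\in(0,1)$. For any sequence of non-random unit vectors $x$, the spectral measure of $S/n$ at $x$ converges weakly, in probability, to the Marchenko-Pastur law of ratio $\gamma$ (Bai et al., 2007, Theorem 1). The integral of $s\mapsto1/s$ under this law is $1/(1-\gamma)$.

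**Proposition 3** *Suppose that the entries of $X\Sigma^{-1/2}$ are i.i.d. from a fixed law with mean $0$, variance $1$, finite fourth moment and bounded density. Let $p/n\to\gamma\in(1/2,1)$, fix $0<\alpha<1/(1-\gamma)-2$ and put $a=2\alpha/(m+2)$. For all large $n$, $\widehat\beta^{\rm JS}_a$ strictly improves in all directions.*

PROOF. Take $\Sigma=I$ and $\sigma=1$. The number $1/(S^{-1})_{jj}$ is the squared norm of the projection of column $j$ on an independent subspace of dimension $m+1\ge3$. By (RV), OLS has finite risk.

Consider arbitrary sequences of unit vectors $x,u$ and of scalars $r\ge0$. Put $W=u'Su/n$, so that $\lambda=nr^2W$, and put $f=\mathbb E(1/d\mid X)$. Lemma 1 gives

$$\frac{n\Delta_x}{2am}\le\mathbb E\left[f\left\{\frac{2+\alpha}W-\Big(1-\frac\alpha{p-2}\Big)\,n\,x'S^{-1}x\right\}\right]. \tag{7}$$

By Jensen's inequality, $f\ge1/(p+\lambda)$. By the Poisson identity, $(p-2+\lambda)f\le\mathbb E\big[\frac{p-2}{d-2}+\frac{d-p}{d-2}\mid X\big]=1$. Therefore

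$$\min(1,1/W)\le(p+nr^2)f\le\frac p{p-2}\max(1,1/W).$$

The fourth moment assumption implies that $W\to1$ in probability. By convexity, $\mathbb EW^{-3}$ is at most its value for a sample of seven rows, which is bounded uniformly in $u$ by (RV). Hence $(p+nr^2)\,\mathbb E(f/W)\to1$. By (BMP) and Fatou's lemma,

$$\liminf\ (p+nr^2)\,\mathbb E(f\,n\,x'S^{-1}x)\ge1/(1-\gamma).$$

The right-hand side of (7), multiplied by $p+nr^2$, thus has upper limit at most $2+\alpha-1/(1-\gamma)<0$. Since the sequences were arbitrary, the result follows. ∎

### 2.4 Examples

At $\beta=0$, Eq. (2) shows that $\widehat\beta^{\rm JS}_a$ reduces the MSE in every direction by the fraction

$$\frac{2am\,(p-2-\alpha)}{p(p-2)} .$$

Take a normal design with $p=10$. For $n=12$, the usual constant $a=2$ satisfies (5), and the reduction is 40%. For $n=15$ and $n=19$, the largest constants allowed are $5/14$ and $1/44$, and the reductions are about 30% and 4%. In none of these cases is the MSE increased in any direction, whatever $\beta$. When $n/p$ tends to a limit in $(1,2)$, the reduction at $\beta=0$ allowed by (5) is only of order $1/p$.

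## 3 Directional risk of general estimators

We now turn to the case $n\ge2p$. To prove impossibility, we average the inequalities $\Delta_x\le0$ over the parameters and the direction jointly. The average is chosen so as to produce a normal mean problem of dimension two, where there is no Stein effect.

### 3.1 Reduction to dimension two

The first lemma is a version, for random planes, of the admissibility theorem of Stein (1956). Its proof is a limiting Bayes argument in the manner of Blyth (1951). For $\theta\ne0$, put

$$N_\theta=I+(p-2)\,\theta\theta'/\|\theta\|^2,\qquad\text{so that}\quad \operatorname{tr}N_\theta=2(p-1).$$

**Lemma 4** *Let $\xi\sim N_p(0,I)$ be independent of a random element $\omega$. Let $G(z,\omega)\in\mathbb R^p$ be measurable, and put $e_\theta=\xi+G(\theta+\xi,\omega)$. If, for all $\tau>0$,*

$$\int_{\mathbb R^p}\big\{\mathbb E(e_\theta'N_\theta e_\theta)-2(p-1)\big\}\,\|\theta\|^{2-p}e^{-\tau\|\theta\|^2/2}\,d\theta\le0, \tag{8}$$

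*then $G(z,\omega)=0$ for almost all $(z,\omega)$.*

PROOF. Let $O=(O_1,O_2)$ be a uniformly distributed orthogonal matrix, where $O_1$ has two columns, and let $\vartheta\sim N_2(0,I/\tau)$. Take $O,\vartheta,\xi,\omega$ independent and put $\theta=O_1\vartheta$. The density of $\theta$ is proportional to $\|\theta\|^{2-p}e^{-\tau\|\theta\|^2/2}$. Given $\theta$, the range of $O_1$ is a uniform plane containing $\theta$, so $\mathbb E(O_1O_1'\mid\theta)=N_\theta/(p-1)$. Thus (8) states that $\mathbb E\|O_1'e_\theta\|^2\le2$.

Put $w=\vartheta+O_1'\xi$, $\tilde\omega=(\omega,O,O_2'\xi)$ and

$$H(w,\tilde\omega)=O_1'\,G(O_1w+O_2O_2'\xi,\ \omega).$$

Then $O_1'e_\theta=O_1'\xi+H$, and in particular $\mathbb E\|H\|^2<\infty$. The pair $(\vartheta,O_1'\xi)$ is independent of $\tilde\omega$. With $s=\tau/(1+\tau)$, we have $w\sim N_2(0,I/s)$ and $\mathbb E(O_1'\xi\mid w,\tilde\omega)=sw$. Therefore

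$$\mathbb E\|H\|^2+2s\,\mathbb E(w'H)\le0\qquad\text{for all } s\in(0,1).$$

Consider the space $L^2$ of Lebesgue measure in $w$ times the law of $\tilde\omega$, which does not depend on $s$. Put $H_s=He^{-s\|w\|^2/4}$ and $k_s=s\,w\,e^{-s\|w\|^2/4}$. The last inequality reads

$$\|H_s\|^2_{L^2}\le-2\langle H_s,k_s\rangle,\qquad\text{where}\quad \|k_s\|_{L^2}^2=4\pi .$$

Hence $\|H_s\|_{L^2}^2\le16\pi$. By monotone convergence $H\in L^2$, and so $H_s\to H$ in $L^2$ as $s\to0$. The functions $k_s$ are bounded in $L^2$ and tend to zero locally uniformly, so they tend weakly to zero. It follows that $H=0$. Thus $O_1'G(z,\omega)=0$ for almost all $(z,\omega,O)$, which gives the result. ∎

The second lemma shows that the weight in (8) can be produced by mixing over directions and precision matrices.

**Lemma 5** *For each $\beta\ne0$, there is a $\sigma$-finite positive measure $\nu_\beta$ on pairs $(x,\Omega)$, with $\Omega$ positive definite, such that for every positive definite $S$,*

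$$\int xx'\,e^{-\operatorname{tr}(\Omega S)/2}\,d\nu_\beta(x,\Omega)=(\det S)^{\frac12-p}\,(\beta'S\beta)^{1-\frac p2}\left\{S+(p-2)\frac{S\beta\beta'S}{\beta'S\beta}\right\}. \tag{9}$$

PROOF. It is enough to obtain (9) up to a positive constant. If $\beta=Be_1$ with $B$ invertible, the identity for $e_1$ and $B'SB$ gives the identity for $\beta$ and $S$, through the map $(x,\Omega)\mapsto(B'^{-1}x,B\Omega B')$. So let $\beta=e_1$, and use the notation (3).

For $\kappa>0$, $\mu\in\mathbb R^{p-1}$ and $\Lambda$ positive definite of order $p-1$, put

$$x=\binom1\mu,\qquad\Omega=\kappa\,e_1e_1'+(-\mu,\,I)'\Lambda\,(-\mu,\,I).$$

Then $\operatorname{tr}(\Omega S)=\kappa t+t(\mu-g)'\Lambda(\mu-g)+\operatorname{tr}(\Lambda R)$. We use the measure $\kappa^{p-3}(\det\Lambda)^{p/2}\,d\kappa\,d\mu\,d\Lambda$. Integration in $\kappa$ and $\mu$ gives a constant times

$$t^{-(p-2)-\frac{p-1}2}\,(\det\Lambda)^{\frac{p-1}2}e^{-\operatorname{tr}(\Lambda R)/2}\left\{\binom1g\binom1g'+\frac1t\begin{pmatrix}0&0\\0&\Lambda^{-1}\end{pmatrix}\right\}.$$

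The scalar factor in $\Lambda$ is a Wishart kernel with $2p-1$ degrees of freedom and scale $R^{-1}$. Its mass is proportional to $(\det R)^{1/2-p}=(\det S/t)^{1/2-p}$, and the corresponding mean of $\Lambda^{-1}$ is $R/(p-1)$. With this value, the matrix in braces equals

$$\frac1{(p-1)t}\Big\{S+(p-2)\frac{Se_1e_1'S}t\Big\}.$$

The total exponent of $t$ is $-(p-2)-\frac{p-1}2+(p-\frac12)-1=1-\frac p2$, as required. ∎

### 3.2 Impossibility of improvement in all directions

**Theorem 6** *Suppose that $\widehat\beta^*$ satisfies $\Delta_x\le0$ for all $x$, $\beta$ and $\Sigma$ when $\sigma=1$. Then $\widehat\beta^*=b$ almost surely in each of the following cases:*

*(a) $n\ge2p$ and $\widehat\beta^*=\phi(Q,U)\,b$ for a measurable real function $\phi$;*

*(b) $n\ge3p$ and $\widehat\beta^*$ is any measurable function of $(X,y)$.*

PROOF. Put $z=S^{1/2}b=\theta+\xi$, where $\theta=S^{1/2}\beta$, and put $G=S^{1/2}(\widehat\beta^*-b)$. Then $S^{1/2}(\widehat\beta^*-\beta)=e_\theta$. In both cases we verify (8).

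*(a)* Here $G=(\phi(\|z\|^2,U)-1)z$ and we take $\omega=U$. By rotation and reflection symmetry, there are functions $f,h$ with values in $[0,\infty]$ such that, for $\lambda=\|\theta\|^2>0$ and all $v$,

$$\mathbb E(v'e_\theta)^2=f(\lambda)\frac{(v'\theta)^2}\lambda+h(\lambda)\Big\{\|v\|^2-\frac{(v'\theta)^2}\lambda\Big\}.$$

Take $\Sigma=I$, $\beta=re_1$ with $r>0$, and $v=S^{-1/2}x$. Then $\lambda=r^2t$. By Eq. (4), the inequalities $\Delta_{e_1}\le0$ and $\Delta_{e_2}\le0$ become

$$\int_0^\infty\{f+(c-1)h-c\}\,\lambda^{\frac n2-2}e^{-\rho\lambda/2}d\lambda\le0,\qquad\int_0^\infty(h-1)\,\lambda^{\frac n2-1}e^{-\rho\lambda/2}d\lambda\le0,$$

for all $\rho=r^{-2}>0$. For $k>0$, the function $\lambda^{-k}e^{-\tau\lambda/2}$ is proportional to $\int_\tau^\infty(\rho-\tau)^{k-1}e^{-\rho\lambda/2}d\rho$. By Tonelli's theorem, both inequalities therefore remain true with the weight $e^{-\tau\lambda/2}$ and no power of $\lambda$.

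Since $n\ge2p$, we have $c\le2$. Adding $2-c$ times the second inequality to the first gives

$$\int_0^\infty(f+h-2)\,e^{-\tau\lambda/2}\,d\lambda\le0 .$$

This is (8), because $\mathbb E(e_\theta'N_\theta e_\theta)=(p-1)(f+h)$ and the radial part of $\|\theta\|^{2-p}d\theta$ is proportional to $d\lambda$.

*(b)* Take $\omega=(X,\,y-Xb)$. The data are a function of $(z,\omega)$. Whatever the law of $X$, the vector $\xi$ is standard normal and independent of $\omega$, and the law of $\omega$ does not depend on $\beta$. With $\Omega=\Sigma^{-1}$, the hypothesis reads

$$\int\mathbb E\big[(x'\widehat\beta^*-x'\beta)^2\mid X\big]\,e^{-\operatorname{tr}(\Omega S)/2}\,dX\le\int x'S^{-1}x\;e^{-\operatorname{tr}(\Omega S)/2}\,dX .$$

Replace $\Omega$ by $\Omega+I+\tau\beta\beta'$, a shift of the precision matrix of the kind used by Kiefer and Schwartz (1965). Integrate with respect to $\nu_\beta$, and then with respect to $d\beta$. All the integrands are non-negative, so the integrals may be exchanged. For fixed $X$ we have $d\beta=(\det S)^{-1/2}d\theta$, and the matrix in braces in (9) is $S^{1/2}N_\theta S^{1/2}$. We obtain

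$$\iint\mathbb E(e_\theta'N_\theta e_\theta\mid X)\,\|\theta\|^{2-p}e^{-\tau\|\theta\|^2/2}\,d\theta\,\pi(dX)\le2(p-1)\iint\|\theta\|^{2-p}e^{-\tau\|\theta\|^2/2}\,d\theta\,\pi(dX),$$

where $\pi(dX)=(\det S)^{-p}e^{-\operatorname{tr}(S)/2}dX$.

For a standard normal design, $\det S$ is a product of independent variables $\chi^2_n,\dots,\chi^2_{n-p+1}$. Hence $\pi$ is finite when $n-p+1>2p$, that is, when $n\ge3p$. Taking the normalised measure $\pi$ as the law of $X$ gives (8). This law has the same null sets as the original one, and Lemma 4 completes the proof. ∎

### 3.3 Estimators that do not shrink in all directions

The restriction on $\widehat\beta^*$ in Theorem 6(a) cannot be removed. To show this, we borrow from James and Stein (1961) the use of the Cholesky factor, which they applied to covariance estimation. Write $S=LL'$, with $L$ lower triangular with positive diagonal, and put $z=L'b$. For positive diagonal matrices $A,C$ and $\eta>0$, define

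$$\widehat\beta^*=b-\frac{\eta\,U}{m+2}\;\frac{L'^{-1}Az}{z'Cz}. \tag{10}$$

The choice $A=C=I$ gives a James-Stein estimator.

**Theorem 7** *Let $\gamma_0=1-2(\sqrt2-1)^{\sqrt2}=0.4249\ldots$ and suppose that $p/n\to\gamma\in(\gamma_0,1/2]$. For all large $n$, there are $A$, $C$ and $\eta$, not depending on $(\beta,\sigma,\Sigma)$, such that the estimator (10) strictly improves in all directions.*

The construction and the proof are in the appendix. The matrix $A$ obtained there is not scalar, so the estimator is almost surely not proportional to $b$. By Druilhet and Mom (2008), its shrinkage factors are arbitrarily large in some data-dependent directions.

### 3.4 Directions chosen in advance

The obstruction in Theorem 6 comes from using one estimate of $\beta$ for all directions. It disappears for a single direction. For $x\neq0$, put

$$Q_x=\frac{(x'b)^2}{x'S^{-1}x}.$$

Then $Q_x/\sigma^2$ is the square of the signal-to-noise ratio in the direction $x$, as used by Druilhet and Mom (2008), and $Q=\max_xQ_x$.

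**Theorem 8** *There is an absolute constant $\eta_0\in(0,1)$ with the following property. Let $p\ge3$, $n\ge p+2$, $\eta=\eta_0/m$ and $0<a<4\eta/(m+2)$. For every $x\ne0$, the estimator*

$$\Big(1-\frac{aU}{Q-(1-\eta)Q_x}\Big)_+\,x'b \tag{11}$$

*of $x'\beta$ has a strictly smaller MSE than $x'b$ for all $(\beta,\sigma,\Sigma)$.*

PROOF. After a linear change of variables, we may assume that $\sigma=1$, $x=e_1$ and $X=(X_1,X_2)$, where $X_1=X_2\mu+\zeta$ for some vector $\mu$, and $\zeta\sim N_n(0,I)$ is independent of $X_2$. Let $P$ be the orthogonal projector on the range of $X_2$. Put

$$w=\|(I-P)\zeta\|^2,\qquad T=\sqrt w\,b_1,\qquad q=\|Py\|^2 .$$

Then $Q_x=T^2$ and $Q=q+T^2$.

Given $X_2$, the variable $q$ is a function of $(P\zeta,P\varepsilon)$, whereas $(w,T,U)$ is a function of $((I-P)\zeta,(I-P)\varepsilon)$. The law of $(w,T,U)$ does not depend on $X_2$: we have $w\sim\chi^2_{m+1}$ and $T\mid w\sim N(\beta_1\sqrt w,1)$, and $U\sim\chi^2_m$ is independent of both. Hence $q$ is independent of $(w,T,U)$. Moreover, $q/(1+\beta_1^2)$ is non-central $\chi^2_{p-1}$ given $X_2$. It is thus a mixture of laws $\chi^2_d$ with integer $d\ge2$, and we may fix $d$.

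Given $(w,q,U,T^2)$, the mean of $T$ has the sign of $\beta_1$. As in Theorem 2, it is therefore enough to treat (11) without the positive part. By Stein's identity in $T$, the risk difference is then

$$am\;\mathbb E\left[\frac1w\left\{\frac{(a(m+2)+4\eta)\,T^2}{(q+\eta T^2)^2}-\frac2{q+\eta T^2}\right\}\right].$$

The weight $1/w$ changes the law of $w$ into $\chi^2_{m-1}$, up to a constant factor. Under the new law, $V=\eta T^2/(1+\beta_1^2)$ satisfies $\mathbb EV\le\eta_0$. Since $a(m+2)<4\eta$, it suffices to prove that $4I_2\le I_1$, where

$$I_1=\mathbb E\frac1{\chi^2_d+V},\qquad I_2=\mathbb E\frac V{(\chi^2_d+V)^2}.$$

For $d=2$, the density of $\chi_2^2$ is at most $1/2$, so $I_2\le1/2$. By Jensen's inequality, $I_1\ge\mathbb E(\chi^2_2+\eta_0)^{-1}$, which tends to infinity as $\eta_0\to0$.

For $d\ge3$, we have $I_1\ge1/(d+\eta_0)$ and

$$I_2\le\mathbb EV^{1/4}\;\mathbb E(\chi^2_d)^{-5/4}\le K\eta_0^{1/4}/d,$$

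with $K$ an absolute constant. A sufficiently small $\eta_0$ therefore works for all $d\ge2$. ∎

Given $p$ linearly independent directions, the $p$ estimates (11) determine one estimator of $\beta$. It shrinks, and has a smaller MSE than OLS, in each of these directions.

## 4 Discussion

For a centered normal design, whether a biased estimator must lose in some direction depends on the sample size. When $n<2p$, the collinearity created by sampling is strong enough for one estimator to shrink in all directions and improve in all directions. When $n\ge3p$, every estimator other than OLS is worse than OLS in some direction at some parameter value. This includes RR, PCR and PLSR, however they are tuned from the data. Theorem 7 gives a precise form to the remark of Druilhet and Mom (2008) that peculiar shrinkage need not be harmful: an estimator with unbounded shrinkage factors can improve in all directions at sample sizes where no estimator $\phi(Q,U)\,b$ can.

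These results have three limitations. First, the risk is averaged over the design, as in Brown (1990), and no such improvement holds conditionally on $X$. Second, a normal sample of size $n+1$ with unknown means reduces to model (1) after centering. Theorems 2, 7 and 8 then apply unchanged, but Theorem 6 covers only the estimators based on the centered data. Third, for arbitrary estimators we have not settled the range $2p\le n<3p$, beyond the part covered by Theorem 7.

## 5 Appendix

This appendix contains the proof of Theorem 7.

*Step 1: choice of the weights.* For continuous non-negative functions $\mathsf a,\mathsf c$ on $[0,\gamma]$, define

$$F(s)=(1-s)\,\mathsf c(s)+\int_0^s\mathsf c(t)\,dt,\qquad H(s)=\frac{\mathsf a(s)}{1-s}+\int_s^\gamma\frac{\mathsf a(t)}{(1-t)^2}\,dt .$$

We claim that $\mathsf a$ and $\mathsf c$ can be chosen positive and such that, for some $\kappa<1$,

$$(\mathsf a+\mathsf c)^2\le2\kappa\,FH\quad\text{on }[0,\gamma]. \tag{12}$$

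Put $k(\vartheta)=\sin\vartheta+\cos\vartheta$ and $\ell(h)=\int_0^{\pi/2}\frac{d\vartheta}{k(k+h)}$. Then

$$\ell(0)=1,\qquad\ell(1)=\sqrt2\log(1+\sqrt2)-\log2=-\log(1-\gamma_0).$$

Hence there is $h\in(0,1)$ with $\ell(h)=-\log(1-\gamma)$. We use the variable $u=-\log(1-s)\in[0,\ell(h)]$, and denote derivatives in $u$ by dots. Define $\vartheta$ and $\rho$ by

$$\dot\vartheta=k(k+h),\qquad\dot\rho=-\rho\cos2\vartheta,\qquad\vartheta(0)=0,\quad\rho(0)=1,$$

so that $\vartheta$ runs from $0$ to $\pi/2$. Put

$$\varphi=\rho\sin\vartheta,\qquad\psi=\rho\cos\vartheta,\qquad\mathsf a=(1+hk)\varphi,\qquad\mathsf c=(1+hk)\psi .$$

Since $k^2=1+\sin2\vartheta$, differentiation gives $\dot\varphi=\mathsf c+\varphi$ and $\dot\psi=-(\mathsf a+\psi)$. As $\varphi$ vanishes at $s=0$ and $\psi$ at $s=\gamma$, these equations give

$$\varphi=\frac1{1-s}\int_0^s\mathsf c(t)\,dt,\qquad\psi=(1-s)\int_s^\gamma\frac{\mathsf a(t)}{(1-t)^2}\,dt .$$

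Therefore $FH=(\mathsf c+\varphi)(\mathsf a+\psi)$, and

$$2FH-(\mathsf a+\mathsf c)^2=(\varphi+\psi)^2-(\mathsf a-\varphi)^2-(\mathsf c-\psi)^2=(1-h^2)(\varphi+\psi)^2>0 .$$

By compactness, the left-hand side remains positive when a small positive constant is added to $\mathsf a$ and $\mathsf c$. This proves (12).

Put $s_j=\gamma j/p$, $A=\operatorname{diag}(\mathsf a(s_j))$ and $C=\operatorname{diag}(\mathsf c(s_j))$. Choose $\eta>0$ with $(1+\eta)\kappa<1$.

*Step 2: the risk difference.* Write $\Sigma=BB'$ with $B$ lower triangular with positive diagonal. The change $(X,y)\mapsto(XB'^{-1},y/\sigma)$ replaces $L$ by $B^{-1}L$ and multiplies $\beta$, $b$ and $\widehat\beta^*$ by $B'/\sigma$. So we may take $\Sigma=I$ and $\sigma=1$. The entries of $L$ are then independent, with $L_{jj}^2\sim\chi^2_{n-j+1}$ and $L_{ij}\sim N(0,1)$ for $i>j$. Moreover, $z=L'\beta+\xi$, with $\xi\sim N_p(0,I)$ independent of $L$.

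Let $\|x\|=1$ and $v=L^{-1}x$. Stein's identity gives $\Delta_x=\frac{\eta m}{m+2}\,\mathbb E\,\Xi$, where

$$\Xi=\frac{4(v'Az)(v'Cz)+\eta(v'Az)^2}{(z'Cz)^2}-\frac{2\,v'Av}{z'Cz}.$$

Below, constants $K$ and terms $o(1)$ are uniform in $x$ and $\beta$. Put

$$r^2=1+\|\beta\|^2,\qquad\bar F=\frac1{r^2}\Big\{\sum_jF(s_j)\beta_j^2+\frac{\operatorname{tr}C}n\Big\},\qquad\bar H=\sum_jH(s_j)x_j^2 .$$

Both $\bar F$ and $\bar H$ lie between two positive constants.

*Step 3: the quadratic forms.* The coordinates $z_j$ are independent. Each is the sum of $L_{jj}\beta_j$ and an independent centered normal variable of variance $1+\sum_{i>j}\beta_i^2\le r^2$. Hence

$$\mathbb Ez_j^2=(n-j+1)\beta_j^2+1+\sum_{i>j}\beta_i^2,\qquad\operatorname{Var}(z_j^2)\le6nr^2\beta_j^2+2r^4 .$$

Summing over $j$, we get

$$\frac{z'Cz}{nr^2}=\bar F+o(1)\quad\text{in }L^2. \tag{13}$$

Next, $v_j=(x_j-\sum_{i<j}L_{ji}v_i)/L_{jj}$, and row $j$ of $L$ is independent of $v_1,\dots,v_{j-1}$. Thus $(n-j-1)\,\mathbb Ev_j^2=x_j^2+\sum_{i<j}\mathbb Ev_i^2$. By induction,

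$$\mathbb Ev_j^2=\frac{x_j^2}{n-j-1}+\frac{\sum_{i<j}x_i^2}{(n-j)(n-j-1)},\qquad\text{and so}\qquad n\,\mathbb E(v'Av)=\bar H+o(1). \tag{14}$$

Finally, since $x=Lv$,

$$v'Az-x'A\beta=\xi'Av+\sum_j\beta_j\sum_{i<j}L_{ji}(A_{ii}-A_{jj})\,v_i .$$

The terms of the sum over $j$ are martingale differences with respect to the rows of $L$. The second moment of the right-hand side is therefore at most $Kr^2\,\mathbb E\|v\|^2=Kr^2/(m-1)$. The same holds for $C$, so

$$\frac{v'Az}r=\frac{x'A\beta}r+o(1),\qquad\frac{v'Cz}r=\frac{x'C\beta}r+o(1)\quad\text{in }L^2. \tag{15}$$

*Step 4: conclusion.* We have $|\Xi|\le K\|v\|^2/\|z\|^2$. Since $1/\|v\|^2\sim\chi^2_{m+1}$, the variable $n\|v\|^2$ is bounded in $L^4$ for large $n$. Given $L$, the variable $\|z\|^2$ is non-central $\chi_p^2$ with parameter $\lambda=\beta'S\beta$, and $\lambda\sim\|\beta\|^2\chi^2_n$. In the notation of Lemma 1, for $p\ge10$,

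$$\mathbb E(\|z\|^{-8}\mid L)=\mathbb E\Big[\frac1{(d-2)(d-4)(d-6)(d-8)}\;\Big|\;L\Big]\le\min\{(p-8)^{-4},\lambda^{-4}\}.$$

The second bound holds because the denominator is at least $16(J+1)(J+2)(J+3)(J+4)$. Hence $nr^2/\|z\|^2$ is bounded in $L^4$, and $n^2r^2\,\Xi$ is bounded in $L^2$. By uniform integrability and Eq. (13)–(15),

$$n^2r^2\,\mathbb E\,\Xi=\frac{4(x'A\beta)(x'C\beta)+\eta(x'A\beta)^2}{r^2\bar F^2}-\frac{2\bar H}{\bar F}+o(1).$$

Both $4(x'A\beta)(x'C\beta)$ and $(x'A\beta)^2$ are at most $\big(\sum_j(A_{jj}+C_{jj})|x_j\beta_j|\big)^2$. By (12) and the Cauchy-Schwarz inequality, this is at most $2\kappa\,r^2\bar F\bar H$. Therefore

$$n^2r^2\,\mathbb E\,\Xi\le-2\{1-(1+\eta)\kappa\}\,\bar H/\bar F+o(1),$$

which is negative for all unit $x$ and all $\beta$ when $n$ is large. ∎

## References

Abu-Shanab, R., J. T. Kent and W. E. Strawderman (2012). Shrinkage estimation with a matrix loss function. *Electronic Journal of Statistics 6*, 2347–2355.

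Bai, Z. D., B. Q. Miao and G. M. Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. *The Annals of Probability 35*, 1532–1572.

Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Stanford University.

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *The Annals of Statistics 1*, 312–321.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *The Annals of Mathematical Statistics 22*, 22–42.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *The Annals of Statistics 3*, 209–218.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *The Annals of Statistics 18*, 471–493.

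Druilhet, P. and A. Mom (2008). Shrinkage structure in biased regression. *Journal of Multivariate Analysis 99*, 232–244.

Huber, N. and H. Leeb (2013). Shrinkage estimators for prediction out-of-sample: conditional performance. *Communications in Statistics, Theory and Methods 42*, 1246–1264.

James, W. and C. Stein (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, vol. I*, pp. 361–379.

Kiefer, J. and R. Schwartz (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *The Annals of Mathematical Statistics 36*, 747–770.

Lehmann, E. L. and G. Casella (1998). *Theory of Point Estimation* (2nd ed.). New York: Springer.

Matsuda, T. and W. E. Strawderman (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika 109*, 503–519.

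Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices 2015*, 9594–9617.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. I*, pp. 197–206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics 9*, 1135–1151.

Theobald, C. M. (1974). Generalizations of mean square error applied to ridge regression. *Journal of the Royal Statistical Society, Series B 36*, 103–106.
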